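# POINTWISE ERGODIC THEOREMS FOR THE ROW AND COLUMN ALGORITHM OF ISOTONIC REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The algorithm of Dykstra and Robertson computes an isotonic regression in two variables by alternating corrected row and column smoothings. We study the values it produces at a single point, for any two σ-lattices on a probability space. For integrable data, the iterates converge in mean to the isotonic regression and their arithmetic means converge almost everywhere. For square integrable data, the iterates themselves converge almost everywhere and satisfy maximal and jump inequalities with absolute constants.

AMS Classification Numbers: Primary 47A35; Secondary 62G08, 60G48.

Key Words and Phrases: Isotonic regression, Dykstra's algorithm, σ-lattices, iterated conditional expectations, maximal inequality.

## 1. INTRODUCTION.

Dykstra and Robertson (1981) fit a doubly nondecreasing function to a weighted table $G=(g_{ij})$ by smoothing rows and columns in turn. Before each smoothing they remove the increments left by the previous smoothing of the same kind. The resulting tables $X_1,X_2,\dots$ converge to the least squares solution $G^*$. Dykstra (1983) extended the method to general convex cones, and Boyle and Dykstra (1986) proved norm convergence for closed convex sets in Hilbert space.

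A table of predictions, however, is read one cell at a time, and a small error in norm says little about the history of a cell. At each step the cells with large errors may carry little weight, and yet every cell may take its turn among them. When the independent variables are continuous, norm convergence leaves open whether the fitted value converges at any point. It is natural to ask whether the algorithm can behave in this way.

For square integrable data it cannot. For every finite table and all positive weights we shall show that

$$\sum_{i,j}w_{ij}\,\sup_n\,\bigl(X_n(i,j)-g^*_{ij}\bigr)^2\le 144\sum_{i,j}w_{ij}\,(g_{ij}-g^*_{ij})^2 .$$

Moreover, the weighted number of revisions larger than $\lambda$, over the whole run, is at most an absolute constant times $\lambda^{-2}\sum w_{ij}(g_{ij}-g^*_{ij})^2$. Both bounds hold for any two σ-lattices on a probability space, and for square integrable data the iterates converge almost everywhere. For data which are only integrable, the iterates still converge in mean to the isotonic regression, and their arithmetic means converge almost everywhere.

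The closest earlier results concern σ-fields. In that case the increments have no effect, and the algorithm alternates two conditional expectations. Burkholder and Chow (1961) proved almost everywhere convergence in $L^2$, and Stein (1961) and Rota (1962) extended it to $L^p$, $p>1$. It can fail in $L^1$ (Ornstein (1968)), where the arithmetic means converge by the theorem of Hopf (1954). Jump inequalities for this case are contained in Theorem 1.5 of Mirek, Stein and Zorin-Kranich (2020). For σ-lattices there are martingale convergence theorems, which concern nested lattices (Brunk (1965), Brunk and Johansen (1970)). To our knowledge, neither pointwise convergence of the algorithm nor its mean convergence outside $L^2$ has been established for general σ-lattices.

The linear proofs do not carry over. The iterates are nonlinear in $G$, so we cannot pass from a dense class of data to the rest by Banach's principle. Averages of the powers of a nonlinear order preserving contraction may in fact diverge (Krengel (1987)). Wittmann (1991) has a positive result for modified averages built from one such operator, but here the increments change the operator at every step. Our method is to test the increments against functions constructed by running backwards through the iterates.

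Section 2 collects the facts we need about isotonic regression. The theorems and the basic inequality are in Section 3, and the proofs are completed in Sections 4 and 5. Section 6 contains some consequences and two questions which we have not settled.

## 2. SOME PRELIMINARIES.

Let $(\Omega,\mathcal A,\mu)$ be a probability space. Integrals without a differential are taken with respect to $\mu$, and $\|\cdot\|$ is the $L^2$ norm. A *σ-lattice* is a class $\mathcal L\subset\mathcal A$ which contains $\emptyset$ and $\Omega$ and is closed under countable unions and intersections. We identify sets which differ by a null set.

A real function $V$ is *$\mathcal L$-isotonic* if $\{V>t\}\in\mathcal L$ for all $t$. Almost everywhere limits of isotonic functions are isotonic. So is $T(V,W)$ when $V,W$ are isotonic and $T$ is continuous and nondecreasing in each variable, since $\{T>t\}$ is a countable union of open quadrants.

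The *dual cone* of $\mathcal L$ consists of the integrable $Y$ with $\int Y=0$ and $\int_UY\le0$ for all $U\in\mathcal L$. For such $Y$,

$$\int YV\le 0\quad\text{if $V$ is isotonic and $YV$ is integrable.}\tag{2.1}$$

For bounded $V$ this follows by integrating over the sets $\{V>t\}$, and in general by truncation.

Every integrable $F$ has an isotonic regression $Z=E(F\mid\mathcal L)$. It is the unique integrable isotonic function such that

$$F-Z\text{ is in the dual cone},\qquad \int_{\{Z>t\}}(F-Z)=0\ \text{ for all }t.\tag{2.2}$$

If $F\in L^2$, it is the least squares isotonic fit. (See Brunk (1963) and Chapter 7 of Barlow, Bartholomew, Bremner and Brunk (1972).) Changing the sign of $F$ and replacing $\mathcal L$ by the lattice of complements changes the sign of $Z$. This is what we mean below by *symmetry*.

We use (2.2) in the following form.

**Lemma 2.1.** *Let $Z=E(F\mid\mathcal L)$ and $Y=F-Z$, and let $V$ be isotonic. If $\psi(z,v)$ is continuous and nonincreasing in $v$, and $Y\psi(Z,V)$ is integrable, then $\int Y\psi(Z,V)\ge0$. In particular $\int Y\psi(Z)=0$ for bounded continuous $\psi$.*

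**Proof.** By truncation we may take $\psi$ bounded. Let $B=\{s<Z\le t\}$ and $U\in\mathcal L$. The set $(U\cap\{Z>s\})\cup\{Z>t\}$ belongs to $\mathcal L$ and is the disjoint union of $U\cap B$ and $\{Z>t\}$. Hence (2.2) shows that $Y1_B$ is in the dual cone, and (2.1) gives $\int_BY\psi(t,V)\ge0$. Sum over a partition of the line into intervals $(s,t]$ and let the mesh tend to zero. ∎

## 3. THE ALGORITHM.

Let $\mathcal L_1,\mathcal L_2$ be σ-lattices. Write $\mathcal L_n$ for $\mathcal L_1$ when $n$ is odd and for $\mathcal L_2$ when $n$ is even. For integrable $G$ put

$$\mathcal L=\mathcal L_1\cap\mathcal L_2,\qquad G^*=E(G\mid\mathcal L).$$

The algorithm is as follows.

1. Choose $Y_{-1}$ and $Y_0$ in the dual cones of $\mathcal L_1$ and $\mathcal L_2$, and put $X_0=G-Y_{-1}-Y_0$. The usual choice is $Y_{-1}=Y_0=0$.

2. For $n\ge1$ put $X_n=E(X_{n-1}+Y_{n-2}\mid\mathcal L_n)$ and $Y_n=X_{n-1}+Y_{n-2}-X_n$.

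Thus $Y_n$ is in the dual cone of $\mathcal L_n$, and

$$G=X_n+Y_n+Y_{n-1},\qquad X_{n-1}-X_n=Y_n-Y_{n-2}.\tag{3.1}$$

Because the starting increments are arbitrary, the part of a run from step $m$ onward is again a run, with the lattices interchanged if $m$ is odd. We call this *restarting*.

For a table, take $\mu$ proportional to the weights, and let the $\mathcal L_1$- and $\mathcal L_2$-isotonic functions be those nondecreasing along rows and along columns. With the usual start, $X_{2n-1}$, $X_{2n}$, $-Y_{2n-1}$, $-Y_{2n}$ are the $\hat G^{(n)}$, $\tilde G^{(n)}$, $R^{(n)}$, $C^{(n)}$ of Dykstra and Robertson.

**Theorem 3.1.** *Let $G$ be integrable.*

(i) *$X_n\to G^*$ in $L^1$, and in $L^p$ if $X_0\in L^p$, $1<p<\infty$.*

(ii) *Almost everywhere, $\sum_{n\ge1} n^{-1}(|X_n-G^*|-\varepsilon)^+<\infty$ for every $\varepsilon>0$, and*

$$\frac1N\sum_{n=1}^N|X_n-G^*|\to0 .$$

(iii) *For every $\lambda>0$,*

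$$\mu\Bigl\{\sup_N\frac1N\sum_{n=1}^N|X_n|>8\lambda\Bigr\}\le\frac{12}{\lambda}\int(|X_0|-\lambda)^+ .$$

For square integrable data put $\Gamma_m=\|X_m\|^2-\|G^*\|^2$. With the usual start, $\Gamma_0=\|G-G^*\|^2$. Let $\nu_{\lambda,m}$ be the supremum of the $k$ for which there are indices $m\le s_1<t_1\le s_2<\dots\le s_k<t_k$ with $|X_{t_i}-X_{s_i}|>\lambda$ for every $i$.

**Theorem 3.2.** *Let $G,Y_{-1},Y_0\in L^2$. Then $X_n\to G^*$ almost everywhere. For all $m\ge0$ and $\lambda>0$,*

$$\int\sup_{n\ge m}|X_n-G^*|^2\le144\,\Gamma_m,\tag{3.2}$$

$$\lambda^2\int\nu_{\lambda,m}\le1400\,\Gamma_m .\tag{3.3}$$

No attempt has been made to optimize the constants.

We begin by refining the familiar decrease of $\|X_n\|$ level by level. Put

$$h_n(c)=\int(X_n-c)^+-\int(G^*-c)^+ .$$

For $a\le b$, let $\tau(x)=\tau_{a,b}(x)$ be the point of $[a,b]$ nearest to $x$.

**Lemma 3.3.** *For every nonnegative convex $\Phi$, the sequence $\int\Phi(X_n)$ is nonincreasing. In particular the $X_n$ are uniformly integrable and $h_n(c)$ is nonincreasing in $n$. Furthermore,*

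$$h_n(c)\ge\int_{\{G^*\le c\}}(X_n-c)^++\int_{\{G^*>c\}}(c-X_n)^+\ge0,\tag{3.4}$$

$$\sum_{n\ge1}\|\tau(X_{n-1})-\tau(X_n)\|^2\le2\int_a^bh_0(c)\,dc .\tag{3.5}$$

**Proof.** Let $\Phi$ be convex with bounded continuous derivative $\varphi$. By (3.1), Lemma 2.1 and (2.1),

$$\int(X_{n-1}-X_n)\varphi(X_n)=-\int Y_{n-2}\,\varphi(X_n)\ge0 .\tag{3.6}$$

Hence $\int\Phi(X_{n-1})\ge\int\Phi(X_n)$, and general $\Phi$ follow by approximation.

The set $U=\{G^*>c\}$ lies in both lattices, so

$$\int_U(X_n-c)\ge\int_U(G-c)=\int(G^*-c)^+ .$$

This gives (3.4).

Finally take $\Phi(x)=\int_a^b(x-c)^+dc$, so that $\varphi=\tau-a$. Then

$$\Phi(x)-\Phi(y)-\varphi(y)(x-y)\ge\tfrac12\bigl(\tau(x)-\tau(y)\bigr)^2 .$$

By (3.6), the first $M$ terms of the series in (3.5) total at most $2\int_a^b(h_0-h_M)\,dc$, and $h_M\ge0$. ∎

Both theorems rest on the next lemma.

**Lemma 3.4.** *Let $M\ge2$ and let $u$ be $\mathcal L$-isotonic. Let $T_n(x,v)$ be continuous and nondecreasing in each variable, with $T_n(x,v)-v$ nonincreasing in $v$. Define*

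$$f_{M+2}=f_{M+1}=u,\qquad f_n=T_n(X_n,f_{n+2}),\quad n=M,\dots,1 .$$

*Suppose that all the $f_n$ are bounded, or that they and $G,Y_{-1},Y_0$ are square integrable. Then for every real $c$,*

$$\sum_{n=1}^M\int(X_n-c)(f_n-f_{n+1})\le\int(X_0-c)f_1-\int(G-c)u+\int Y_{-1}f_1+\int Y_0f_2,\tag{3.7}$$

*and the last two integrals are nonpositive.*

**Proof.** By backward induction $f_n$ is $\mathcal L_n$-isotonic, so the last assertion follows from (2.1). Lemma 2.1 with $\psi(x,v)=T_n(x,v)-v$ gives $\int Y_n(f_n-f_{n+2})\ge0$. Summing by parts twice and using (3.1),

$$\begin{aligned}\sum_{n=1}^MY_n(f_n-f_{n+2})&=\sum_{n=1}^M(X_{n-1}-X_n)f_n+Y_{-1}f_1+Y_0f_2-(G-X_M)u\\&=X_0f_1-\sum_{n=1}^MX_n(f_n-f_{n+1})+Y_{-1}f_1+Y_0f_2-Gu .\end{aligned}$$

Integration gives (3.7) for $c=0$. The terms involving $c$ cancel, because $\sum_{n=1}^M(f_n-f_{n+1})=f_1-u$. ∎

## 4. INTEGRABLE DATA.

Fix $a\le b$ and write $\rho(x)=x-\tau(x)$ and $\pi=\tau_{0,1}$. Take $0=k_0<k_1\le k_2\le\cdots$ and an $\mathcal L$-isotonic $u$ with $0\le u\le1$. Lemma 3.4 applies to the recursion

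$$f_n=\pi\bigl(f_{n+2}+\rho(X_n)/k_n\bigr).\tag{4.1}$$

This is the "stop" operator of hysteresis theory, run backwards in time. Its monotonicity, which we use next, is standard (Krasnosel'skii and Pokrovskii (1989)).

Put $z_n=f_n-f_{n+1}$ and $r_n=f_n-f_{n+2}=z_n+z_{n+1}$. Since $\pi$ is the projection onto $[0,1]$ and $f_{n+1}\in[0,1]$, we have $(\rho(X_n)-k_nr_n)z_n\ge0$. Also $2r_nz_n=r_n^2+z_n^2-z_{n+1}^2$ and $z_{M+1}=0$. Therefore, at every point,

$$\sum_{n=1}^M\rho(X_n)z_n\ge\frac12\sum_{n=1}^Mk_nr_n^2+\frac12\sum_{n=1}^M(k_n-k_{n-1})z_n^2 .\tag{4.2}$$

Our first use of (4.2) gives a substitute for the upcrossing inequalities of martingale and ergodic theory (cf. Bishop (1966)). From now on $x_j=X_{2j-1}$.

**Lemma 4.1.** *Let $\delta=b-a>0$ and $c=(a+b)/2$. Define $P_{J+1}=1_{\{G^*>c\}}$ and*

$$P_j=\pi\Bigl(P_{j+1}+\frac{\rho(x_j)}{\delta(2j-1)}\Bigr),\qquad j=J,\dots,1,\tag{4.3}$$

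*and put $V_J=\sum_{j=1}^J|P_j-P_{j+1}|$. Then*

$$\int V_J\le\frac2\delta\,h_0(c)+\frac2{\delta^2}\int_a^bh_0(t)\,dt .\tag{4.4}$$

**Proof.** In (4.1) take $M=2J$, $k_n=\delta n$ and $u=1_{\{G^*>c\}}$, so that $P_j=f_{2j-1}$. Write $\tau_n=\tau(X_n)$. If $r_n>0$ then $\tau_n=b$, and if $r_n<0$ then $\tau_n=a$. Hence, with all sums over $1\le n\le M$,

$$\begin{aligned}\frac\delta2V_J&=\sum_{n\text{ odd}}(\tau_n-c)r_n=\sum_n(\tau_n-c)z_n+\sum_{n\text{ odd}}(\tau_n-\tau_{n+1})z_{n+1}\\&\le\sum_n(\tau_n-c)z_n+\frac\delta2\sum_nz_n^2+\frac1{2\delta}\sum_n(\tau_n-\tau_{n+1})^2 .\end{aligned}$$

By (4.2), the first two terms of the last line total at most $\sum_n(X_n-c)z_n$. By (3.7), the integral of this sum is at most

$$\int(X_0-c)^+-\int(G-c)u=h_0(c).$$

The third term is controlled by (3.5). ∎

**Proof of Theorem 3.1.** We first show that the averages converge, then identify their limit, and then prove (i) and (iii).

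*Existence of a limit.* Fix rational $a<b$. By (4.4) and Fatou's lemma, $\liminf_JV_J<\infty$ almost everywhere. At such a point, choose a sequence of $J$ along which $V_J$ is bounded and every $P_j$ converges. The limits, again denoted by $P_j$, satisfy (4.3) for all $j$ and have finite total variation. They therefore tend to some $\ell\in[0,1]$.

Suppose that $\ell<1$. For large $j$ we have $P_j<1$, and then $x_j>b$ implies $P_j-P_{j+1}=(x_j-b)/(\delta(2j-1))$. A similar statement holds if $\ell>0$. Thus, almost everywhere and for all rational $a<b$, at least one of the series

$$\sum_j\frac{(x_j-b)^+}{j},\qquad\sum_j\frac{(a-x_j)^+}{j}$$

converges.

Let $Z\in[-\infty,\infty]$ be the infimum of the rational $b$ for which the first series converges. Then the first converges for all $b>Z$ and the second for all $a<Z$. Where $Z=\pm\infty$, Kronecker's lemma gives $J^{-1}\sum_{j\le J}|x_j|\to\infty$. This happens only on a null set, by Fatou's lemma and the boundedness of $\int|x_j|$. So $Z$ is finite and, almost everywhere,

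$$\sum_j\frac{(|x_j-Z|-\varepsilon)^+}{j}<\infty\ \text{ for all }\varepsilon>0,\qquad\frac1J\sum_{j\le J}|x_j-Z|\to0 .$$

As a limit of averages of the $x_j$, the function $Z$ is integrable and $\mathcal L_1$-isotonic.

Restarting at step 1 gives an $\mathcal L_2$-isotonic limit $Z'$, in the same sense, for the even iterates. By (3.5), $\tau(X_n)-\tau(X_{n+1})\to0$ almost everywhere for all rational $a<b$. Hence $Z'=Z$. Thus $Z$ is $\mathcal L$-isotonic, and (ii) holds with $Z$ in place of $G^*$.

*Identification of the limit.* By uniform integrability, the averages of the $X_n$ converge to $Z$ in $L^1$. Each $G-X_n=Y_n+Y_{n-1}$ is in the dual cone of $\mathcal L$, and therefore so is $G-Z$. By (2.2), it remains to show that

$$\int_{\{Z>c\}}(G-Z)\ge0\quad\text{for all }c.\tag{4.5}$$

Fix $s>0$. In (4.1) take $a=b=c$, $u=0$, $M=2J$ and $k_n=J/s$ for $n\ge1$. Then (4.2) and (3.7) give

$$\int\frac J{2s}\sum_{n=1}^{2J}r_n^2\le\int(X_0+Y_{-1}-c)f_1+\int Y_0f_2 .\tag{4.6}$$

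Replacing every $X_n$ in the recursion by $Z$ changes each $f_n$ by at most $(s/J)\sum_{n\le2J}|X_n-Z|$, which tends to zero almost everywhere. With the constant input $Z$, the value after $i$ backward steps of one parity is $\min\{1,\,is(Z-c)^+/J\}$. Consequently $f_1$ and $f_2$ both tend to

$$\theta=\min\{1,\,s(Z-c)^+\},$$

and the right side of (4.6) tends to $\int(G-c)\theta$.

At a point where $Z>c$, put $t=\theta/(s(Z-c))\in(0,1]$. In each parity, the last $\lfloor tJ\rfloor$ of the $r_n$ have sum $\theta+o(1)$. By the Cauchy–Schwarz inequality,

$$\liminf_J\frac J{2s}\sum_{n=1}^{2J}r_n^2\ge\frac{\theta^2}{st}=(Z-c)\theta .$$

Fatou's lemma now gives $\int(G-Z)\theta\ge0$, and (4.5) follows as $s\to\infty$. Hence $Z=G^*$, and (ii) is proved.

*Mean convergence.* By (ii) and uniform integrability, $N^{-1}\sum_{n\le N}\int|X_n-G^*|\to0$. So $h_n(c)\to0$ along a subsequence, and hence, being monotone, along the whole sequence. Since this holds for every $c$, (3.4) shows that $X_n\to G^*$ in measure. If $X_0\in L^p$, $1\le p<\infty$, then Lemma 3.3 with $\Phi(x)=(|x|^p-k)^+$ shows that the $|X_n|^p$ are uniformly integrable. This proves (i).

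*The maximal inequality.* In Lemma 4.1 take $a=\lambda$ and $b=2\lambda$. Consider a point where $G^*\le3\lambda/2$ and $N^{-1}\sum_{j\le N}x_j^+>4\lambda$ for some $N\le J$. There $P_{J+1}=0$ and

$$\sum_{j\le N}\frac{(x_j-b)^+}{\delta(2j-1)}>1 .$$

Either some $P_j$ equals 1, or each positive term of this sum is one of the differences $P_j-P_{j+1}$. In both cases $V_J\ge1$.

By (4.4), these points have measure at most $4\lambda^{-1}\int(X_0-\lambda)^+$. Since $h_0(\lambda)\ge0$, the set $\{G^*>3\lambda/2\}$ has measure at most $2\lambda^{-1}\int(X_0-\lambda)^+$. Letting $J\to\infty$,

$$\mu\Bigl\{\sup_N\frac1N\sum_{j\le N}x_j^+>4\lambda\Bigr\}\le\frac6\lambda\int(X_0-\lambda)^+ .$$

Restarting and Lemma 3.3 give the same bound for the even iterates, and symmetry gives the corresponding bounds for the negative parts. Adding the four bounds proves (iii). ∎

## 5. SQUARE INTEGRABLE DATA.

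**Proof of Theorem 3.2.** Theorem 3.1(i) gives $\Gamma_m\to0$, so almost everywhere convergence will follow from (3.2). By restarting, it suffices to prove (3.2) and (3.3) for $m=0$. Write $\Gamma=\Gamma_0$.

*Two square functions.* Since $X_0$ and $G^*$ have the same mean,

$$\int_{-\infty}^\infty h_0(c)\,dc=\Gamma/2 .\tag{5.1}$$

Put

$$D^2=\sum_{n\ge0}(X_n-X_{n+1})^2,\qquad S^2=\sum_{j\ge1}j\,(x_{j+1}-x_j)^2 .$$

We claim that

$$\|X_0-G^*\|^2\le\Gamma,\qquad\|D\|^2\le\Gamma,\qquad\|S\|^2\le\Gamma .\tag{5.2}$$

The first inequality follows by integrating (3.4) over $c$, and the second by letting $[a,b]$ increase to the line in (3.5).

For the third, put $\Delta_n=\|X_n-X_{n+1}\|^2$. For $n\ge1$, (3.1), (2.1) and Lemma 2.1 give

$$\int(X_{n+1}-X_{n+2})(X_{n+2}-X_n)=\int(Y_{n+2}-Y_n)(X_{n+2}-X_n)\ge0 .$$

Hence

$$\|X_{n+2}-X_n\|^2\le\Delta_n-\Delta_{n+1}.$$

This is the content of display (3.6) of Dykstra and Robertson, who used it to show that successive increments draw together. Multiplying it by $n$ and summing, we obtain

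$$\|S\|^2\le\sum_{n\ge1}n(\Delta_n-\Delta_{n+1})\le\sum_{n\ge1}\Delta_n\le\Gamma .$$

*Proof of (3.2).* In Lemma 3.4 take $M=2J$, $c=0$, $u=G^*$ and

$$T_{2j-1}(x,v)=T_{2j}(x,v)=v+(x-v)^+/j .$$

In this part of the proof write

$$P_j=f_{2j-1},\qquad Q_j=f_{2j},\qquad y_j=X_{2j},\qquad e_j=|x_j-y_j|,\qquad\gamma_j=P_j-P_{j+1}\ge0 .$$

Since $\int GG^*=\|G^*\|^2$, inequality (3.7) yields

$$\int\sum_{j=1}^J\bigl[x_j\gamma_j-(x_j-y_j)(Q_j-P_{j+1})\bigr]\le\int X_0P_1-\|G^*\|^2 .\tag{5.3}$$

We bound the integrand from below. If $\gamma_j>0$ then $x_j=P_{j+1}+j\gamma_j$. So in all cases

$$x_j\gamma_j=\tfrac12(P_j^2-P_{j+1}^2)+(j-\tfrac12)\gamma_j^2 .$$

The recursion gives $|P_j-Q_j|\le|P_{j+1}-Q_{j+1}|+e_j/j$, and therefore

$$|Q_j-P_{j+1}|\le\gamma_j+\sum_{l=j}^Je_l/l .$$

Now $e_j\gamma_j\le\frac12(e_j^2+\gamma_j^2)$. Also, by the Cauchy–Schwarz inequality and Hardy's inequality,

$$\sum_{j=1}^Je_j\sum_{l=j}^J\frac{e_l}{l}=\sum_{l=1}^Je_l\Bigl(\frac1l\sum_{j\le l}e_j\Bigr)\le2\sum_{j=1}^Je_j^2 .$$

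The integrand in (5.3) is thus at least $\frac12(P_1^2-G^{*2})-\frac52D^2$. Rearranging and using (5.2), we find

$$\|P_1-X_0\|^2\le6\Gamma,\qquad\text{and hence}\qquad\|P_1-G^*\|\le(1+\sqrt6)\,\Gamma^{1/2}.$$

Let $\bar x_N=N^{-1}\sum_{j\le N}x_j$. For $N\le J$, the inequalities $x_j\le P_1+j\gamma_j$ give

$$\bar x_N-G^*\le P_1-G^*+\sum_{j\le N}\gamma_j\le2(P_1-G^*).$$

Letting $J\to\infty$ and using symmetry,

$$\bigl\|\sup_N|\bar x_N-G^*|\bigr\|\le2\sqrt2\,(1+\sqrt6)\,\Gamma^{1/2}\le10\,\Gamma^{1/2}.$$

We pass from the averages to the iterates by the summation by parts used in the linear theory (Stein (1961)):

$$|x_N-\bar x_N|=\Bigl|\frac1N\sum_{j<N}j\,(x_{j+1}-x_j)\Bigr|\le S .$$

Finally, every $X_n$ is within $D$ of some $x_j$. With (5.2), this proves (3.2).

*Proof of (3.3).* We separate long jumps from short ones, as in Bourgain (1989) and Jones, Seeger and Wright (2008). Put

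$$\delta=\lambda/14,\qquad B_i=\{j:2^i\le j<2^{i+1}\},\qquad w_i=\sum_{j\in B_i}|x_{j+1}-x_j|\quad(i\ge0).$$

By the Cauchy–Schwarz inequality, $\sum_iw_i^2\le S^2$.

Fix $n_0$. At a given point, consider pairs $(s_l,t_l)$ as in the definition of $\nu_{\lambda,0}$, with all indices at most $n_0$. Associate with each $n$ the index $j(n)=\max\{1,\lceil n/2\rceil\}$. We discard pairs in three stages.

1. Discard the pairs having an endpoint $n$ with $|X_n-x_{j(n)}|>\delta$. There are at most $2D^2/\delta^2$ of these. The others give nonoverlapping pairs $j<j'$ with $|x_j-x_{j'}|>12\delta$.

2. Discard the pairs with $j$ and $j'$ in the same block. If a block $B_i$ contains such a pair, then $w_i>\delta$, and it contains at most $w_i/\delta\le w_i^2/\delta^2$ of them. So at most $S^2/\delta^2$ pairs are discarded.

3. Discard the remaining pairs which have an end in a block with $w_i>\delta$. A block contains at most two such ends, so at most $2S^2/\delta^2$ pairs are discarded.

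Each surviving pair joins blocks $B_i$ and $B_{i'}$, $i<i'$, such that all the $x_j$ on one block exceed all those on the other by more than $10\delta$. For any $\xi\in[0,\delta)$, there is then an $a\in\xi+\delta\mathbb Z$ such that $x_j\ge a+5\delta$ on the higher block and $x_j\le a-4\delta$ on the lower.

Use the recursion (4.3) for the interval $[a,a+\delta]$, with $J\ge2n_0$. Since $\sum_{j\in B}4/(2j-1)\ge1$ for every block $B$, we have $P_j=1$ at the first index of the higher block and $P_j=0$ at the first index of the lower. Thus the indices $2^i\le j<2^{i'}$ contribute at least 1 to the corresponding variation, which we denote by $V_J^a$. These ranges of indices are disjoint for different pairs. The total number of pairs is therefore at most

$$\frac{2D^2+3S^2}{\delta^2}+\sum_{a\in\xi+\delta\mathbb Z}V_J^a .$$

Integrate over $\Omega$ and average over $\xi$. By (5.2), the first term contributes at most $5\Gamma/\delta^2$. By (4.4) and (5.1), the second contributes at most $2\Gamma/\delta^2$. Since $7\cdot14^2<1400$, letting $n_0\to\infty$ proves (3.3). ∎

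## 6. OTHER POINTS.

The right sides of (3.2) and (3.3) can be bounded without knowing $G^*$. For any square integrable $\mathcal L$-isotonic $F$ we have $\|G^*\|^2\ge\|G\|^2-\|G-F\|^2$, so

$$\Gamma_m\le\|X_m\|^2-\|G\|^2+\|G-F\|^2 .$$

One such calculation at step $m$ therefore bounds the total weight of the cells which will ever again be in error by more than a given amount.

Any finite number of σ-lattices $\mathcal M_1,\dots,\mathcal M_k$, and in particular tables of any dimension, can be treated by the simultaneous form of the algorithm (Gaffke and Mathar (1989)). Give $\Omega\times\{1,\dots,k\}$ the product of $\mu$ and the uniform distribution. Let $\mathcal L_1$ consist of the sets whose $i$th section lies in $\mathcal M_i$ for each $i$, and let $\mathcal L_2$ consist of the sets $A\times\{1,\dots,k\}$, $A\in\mathcal A$. An odd step then performs $k$ separate corrected smoothings, and an even step averages them. Theorems 3.1 and 3.2 apply as they stand, with limit $E(G\mid\mathcal M_1\cap\dots\cap\mathcal M_k)$ and with constants independent of $k$.

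The averaging in Theorem 3.1(ii) cannot be omitted for general integrable data, since Ornstein's example already rules this out for σ-fields.

Two questions remain open. We do not know whether the iterates themselves converge almost everywhere for $G\in L^p$, $1<p<2$, as they do for σ-fields. Nor do we know whether Theorem 3.2 extends to the cyclic algorithm for three or more σ-lattices. For σ-fields, almost everywhere convergence of the cyclic iterates in $L^2$ is a theorem of Delyon and Delyon (1999). Our proofs use the alternation of exactly two lattices, both in (4.2) and in the estimate of $S$.
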